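# Sparse Approximation with Wide Gaussian Matrices: A Sharp Threshold for Stable Backbone Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the sparsest vector that satisfies $m$ linear measurements in $n$ unknowns up to a tolerance. We take a Gaussian matrix, an independent right hand side and relative tolerance $(n/m)^{-t}$. All results concern the limit in which first $m\to\infty$ and then $n/m\to\infty$. We show that an optimal solution has $\frac{t}{1+t}m$ nonzero entries while Orthogonal Matching Pursuit returns $(1-e^{-t})m$, so the optimum is sparser by up to about $23\%$.

Our main result concerns backbone methods, which screen the columns down to $m(n/m)^\beta$ candidates and solve the reduced problem exactly. Call a screening rule stable if redrawing one random column changes $o(m)$ candidates on average. We prove that the best sparsity attainable with a stable rule is
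$$\min\Big\{1-e^{-t},\ \frac{t}{\beta+t}\Big\}\,m .$$
A greedy rule attains the first term, and keeping a fixed set of columns attains the second. The lower bound places no limit on computation, and it extends to rules that threshold normalized polynomials of degree up to a small multiple of $n$. We also show that every feasible vector supported within the Basis Pursuit Denoising solution has $(1-o(1))m$ nonzero entries.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\epsilon>0$, the *sparse approximation* problem, which is the noisy form of Compressed Sensing, is
$$\min_{x\in\mathbb R^n}\ \|x\|_0\quad\text{s.t.}\quad\|Ax-b\|_2^2\le\epsilon. \tag{1}$$
Bertsimas and Johnson [1] solve a regularized version of (1) by branch-and-bound. Their solutions are a few percent sparser than those of Orthogonal Matching Pursuit (OMP). To control the running time, they search only within a *backbone* [2] of columns, namely the support of the Basis Pursuit Denoising (BPD) solution. Their experiments raise two questions. How much sparser is the true optimum? Can screening followed by exact optimization reach it?

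We address both questions in the following model. The entries of $A$ are independent $N(0,1/m)$ variables, $b$ is a fixed unit vector, and
$$n=\lfloor me^{L}\rfloor,\qquad \sqrt\epsilon=\sigma=e^{-tL},$$
where $t>0$. Up to scaling, this covers every nonzero $b$ that is independent of $A$. The model describes fitting below the noise level, as in the synthetic instances specified in [1], where most of the energy of $b$ is noise. It contains no planted signal.

For $\mathcal I\subseteq[n]$, let $k^\star(\mathcal I)$ be the optimal value of (1) over vectors supported in $\mathcal I$, with value $\infty$ if none is feasible. Let $k^\star=k^\star([n])$.

A *screening rule* is a measurable map $(A,\omega)\mapsto\mathcal I(A,\omega)\subseteq[n]$, where $\omega$ is an independent random seed. The rule may depend on $b$ and $\epsilon$ in any way. Its *sensitivity* is
$$\mathbb E\,\big|\mathcal I(A,\omega)\,\triangle\,\mathcal I(A',\omega)\big|,$$
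where $A'$ is obtained from $A$ by redrawing one uniformly chosen column. A rule is *stable* if its sensitivity is $o(m)$. Since $n=O(m)$ for fixed $L$, this excludes only rules whose sensitivity has the largest possible order.

### 1.1 Contributions and Structure

We say that a random integer $k$ has *limiting ratio* $\kappa$ if, for every $\eta>0$ and every sufficiently large fixed $L$, we have $\mathbb P(|k/m-\kappa|\le\eta)\to1$ as $m\to\infty$. We establish the following ratios.

| Method | Limiting ratio | Result |
|---|---|---|
| Exact optimization over all columns | $t/(1+t)$ | Theorem 1 |
| OMP | $1-e^{-t}$ | Theorem 2 |
| Exact optimization over the BPD support | $1$ | Theorem 3 |
| Exact optimization over the best stable backbone of size $me^{\beta L}$ | $\kappa_{\rm alg}(t,\beta)$ | Theorems 4 and 5 |

Here $\beta\in[0,1]$ and
$$\kappa_{\rm alg}(t,\beta)=\min\Big\{1-e^{-t},\ \frac{t}{\beta+t}\Big\}. \tag{2}$$

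The last row is our main result. For $\beta\le t/(e^t-1)$, no stable backbone improves on the ratio of OMP, however long the exact solver runs. For larger $\beta$, no stable backbone improves on the ratio obtained by keeping the first $me^{\beta L}$ columns without looking at the data.

The lower bound applies to stable rules, efficient or not. It does not cover all polynomial time algorithms. We do not claim that OMP itself is stable, but we show that a stagewise variant is stable and attains the same ratio.

Section 2 reviews related work. Section 3 determines the optimal sparsity, and Section 4 analyzes OMP and BPD. Section 5 establishes the threshold (2).

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $a_i$ for column $i$ of $A$, and $A_S$ for the columns indexed by $S$. "For large $L$" means for every fixed $L$ above a bound that depends on $t,\beta,\kappa,\eta$. Constants in $O(\cdot)$ may depend on these parameters but not on $L$ or $m$. The terms $o(\cdot)$ and "with high probability" (w.h.p.) refer to $m\to\infty$ with $L$ fixed. The standard probabilistic inequalities that we use can be found in [3].

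## 2 Literature Review

In this section, we describe the closest earlier results and identify the techniques that we borrow.

### 2.1 Sparse Approximation with Random Matrices

Fletcher et al. [4] and Akçakaya and Tarokh [5] give lower bounds on the error of sparse approximation. Nakanishi-Ohno et al. [6] study the Gaussian model at fixed $n/m$ by the nonrigorous replica method and by simulation. They find that OMP outperforms $\ell_1$ methods but falls short of exhaustive search. The value in Theorem 1 is the one suggested by this literature, and we prove that Gaussian matrices attain it.

For sparse regression codes, both optimal and greedy encoding attain the Gaussian rate-distortion function [7, 8]. That setting corresponds to $t\to0$, where our first two ratios agree to first order.

### 2.2 Greedy and Screening Methods

Guarantees for OMP with Gaussian matrices mostly concern recovery of a planted signal [9]. The same is true of stagewise OMP [10] and of screening [2, 11]. Conditional hardness results for sparse regression are known for worst case matrices [12] and, under lattice assumptions, for certain Gaussian designs [13]. These results do not identify the thresholds studied here.

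### 2.3 Lower Bounds for Stable Algorithms

Our lower bound uses the overlap gap method of Gamarnik and Sudan [14], which Gamarnik, Jagannath and Wein [15] extended to low degree polynomials. Gamarnik and Zadik [16] established an overlap gap for planted sparse regression. Sharp algorithmic thresholds are known for independent sets [17, 18], spin glasses [19] and continuous random energy models [20].

From Wein [18] we take the idea of extracting a forbidden sequence of solutions from one long interpolation path. From Huang and Sellke [21] we take the use of reversibility to bound from below the probability that an entire path succeeds. Our notion of sensitivity follows Varma and Yoshida [22].

Two further ideas are needed here. First, the magnitudes of the entries of a solution reveal the scale at which a forbidden sequence occurs. Second, the exact solver need not be stable even when the backbone is. We therefore show that neighboring instances have nearby solutions with probability bounded away from zero.

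## 3 Formulation Properties

In this section, we determine the optimal value of (1). We begin with estimates that are used throughout.

**Lemma 1.**

(a) *A set with at most $N$ elements, where $N\ge m$, has at most $e^m(N/m)^u$ subsets of size at most $u$.*

(b) *A Gaussian vector in $\mathbb R^m$ with covariance $d^2I/m$ lies in a given ball of radius $\rho$ with probability at most $(\sqrt e\,\rho/d)^m$.*

(c) *If $|S|=s<m$, then $\mathbb P(\operatorname{dist}(b,\operatorname{span}A_S)\le\rho)\le2^{m/2}\rho^{m-s}$.*

(d) *Fix $\kappa<1$. For large $L$ there is $B\ge1$, independent of $m$, such that w.h.p.*
$$\|Av\|\le3\sqrt L\,\|v\|\ \text{ if }\|v\|_0\le m,\qquad \|Av\|\ge2\|v\|/B\ \text{ if }\|v\|_0\le\kappa m.$$

We call $A$ *regular* if it satisfies (d). In that case every feasible $x$ with $\|x\|_0\le\kappa m$ has $\|x\|\le B$.

*Proof.* Part (a) follows from $\sum_j\binom Nj(m/N)^j\le e^m$. For (b), multiply the maximum of the density by the volume of the ball.

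For (c), rotate so that the subspace is fixed and $b$ is uniform on the sphere. The part of the unit ball that lies in the cone over the event is contained in the product of a unit ball in $\mathbb R^s$ and a ball of radius $\rho$ in $\mathbb R^{m-s}$. The product of the two unit balls lies in a ball of radius $\sqrt2$, which gives the bound.

For (d), each $m\times m$ submatrix has operator norm above $2+2\sqrt L$ with probability at most $e^{-2Lm}$. Together with (a), this gives the first inequality. Suppose it holds and the second fails, and put $\rho=2/B$. Then some point $v$ of a $\rho/(3\sqrt L)$-net of the $\kappa m$-sparse unit vectors has $\|Av\|\le2\rho$. This has probability at most $e^{(L+1)m}(9\sqrt L/\rho)^{\kappa m}(2\sqrt e\rho)^m$, which tends to zero if $B$ is large. ∎

**Theorem 1.** *For every $t>0$, the optimal sparsity $k^\star$ has limiting ratio $t/(1+t)$.*

The proof combines a second moment estimate with concentration, as in Frieze [23]. To make the second moment sharp enough, we use random sparse vectors whose mean is nearly the least norm solution, in the spirit of Maurey's sampling argument.

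*Proof.* By Lemma 1(a) and (c),
$$\mathbb P(k^\star\le\kappa m)\le\exp\big(m[(\kappa-t(1-\kappa))L+O(1)]\big).$$
For $\kappa<t/(1+t)$ and large $L$, this tends to zero.

Now fix $t/(1+t)<\kappa'<\kappa<1$ and put $p=\kappa'm/n$. We construct a feasible vector with at most $\kappa m$ nonzero entries.

*Step 1: Removing the right hand side.* Let $G$ have the same law as $A$. Write its first row as $g^T/\sqrt m$ and its remaining rows as $G'$. Let $\bar x=A^\dagger b$.

The pairs (row space of $A$, direction of $\bar x$) and (row space of $G$, direction of $g$) are both rotation invariant. They therefore have the same law, and we couple them to be equal. W.h.p. we have $\|g\|\ge\sqrt n/2$, and all singular values of $A$ and $G$ lie between $\frac12\sqrt{n/m}$ and $2\sqrt{n/m}$. Then $\|\bar x\|\le2\sqrt{m/n}$ and $\|Av\|\le4\|Gv\|$ for all $v$.

The scalar that maps $(p/L)g$ to $\bar x$ is at most $4L/(\kappa'\sqrt m)$. After rescaling, it suffices to find a $\kappa m$-sparse $x$ with
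$$\big\|G\big(x-(p/L)g\big)\big\|\le\frac{\kappa'\sigma\sqrt m}{16L}. \tag{3}$$

*Step 2: Random candidates.* Condition on $g$ and put $\gamma_i=(g_i/L)\mathbf 1\{|g_i|\le L\}$. W.h.p.,
$$\|G(p\gamma-(p/L)g)\|\le\sqrt m\,e^{-L^2/5},$$
which is negligible in (3) for large $L$.

Let $x_i=z_i(\zeta_i+\gamma_i)$, where $z_i$ is Bernoulli$(p)$, $\zeta_i$ is uniform on $[-3,-2]\cup[2,3]$, and all these variables are independent. The entries of $v=x-p\gamma$ are independent and centered. They are bounded by $4$ and have variances in $[6p,8p]$.

By Chebyshev's inequality, with probability $1-o(1)$ we have
$$\|x\|_0=(\kappa'+o(1))m,\qquad\|v\|^2=(1+o(1))\,\mathbb E\|v\|^2,\qquad g^Tv=o(m).$$
Let $\mu$ be the law of $v$ conditioned on this event. For such $v$, the first row of $G$ contributes $o(\sqrt m)$ to $\|Gv\|$. Put $w_0=\sigma/L^2$. It now suffices to find such a $v$ with $\|G'v\|/\|v\|=O(w_0\sqrt L)$.

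*Step 3: Overlaps.* Let $Q$ be the cosine of the angle between independent samples $v,v'$ from $\mu$, and let $\lambda=1/(1+w_0^2)$. We claim that for every fixed $u\in[0,1]$,
$$\mathbb P(|Q|\ge u)\le e^{o(m)}(1-\lambda^2u^2)^{m/2}. \tag{4}$$
The conditioning in $\mu$ increases probabilities by at most a constant factor.

Suppose first that $1-u^2\ge L^{-4}$. Before conditioning, the products $v_iv_i'$ are independent and centered, bounded by $16$, and of variance at most $64p^2$. The event $|Q|\ge u$ implies $|v^Tv'|\ge4pnu$. Bennett's inequality bounds the probability of the latter by
$$2\exp\Big(-\frac{pnu}{8}\log\big(1+u/p\big)\Big)\le2\exp(-\kappa'mLu^2/8).$$
In this range $-\log(1-u^2)=O(u^2\log L)$, so (4) follows for large $L$.

Suppose next that $1-u^2<L^{-4}$, and put $w^2=1-\lambda^2u^2$. Then $w_0^2\le w^2\le2L^{-4}$. The event $|Q|\ge u$ implies that $x$ is within $5w\sqrt m$ of one of the two points $y=p\gamma\pm v'$. Each of these points has $(\kappa'+o(1))m$ entries with $|y_i|\ge1/2$. For each such entry,
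$$\mathbb E\exp\big(-(x_i-y_i)^2/w^2\big)\le e^{-1/(4w^2)}+pw\le2pw.$$
Markov's inequality gives
$$\mathbb P(|Q|\ge u)\le e^{25m+o(m)}(2pw)^{\kappa'm}.$$
Since $\kappa'>t(1-\kappa')$, we have $e^{25}(2p)^{\kappa'}\le w_0^{1-\kappa'}\le w^{1-\kappa'}$ for large $L$. This proves (4).

*Step 4: Second moment.* Define
$$Z=\int\exp\Big(-\frac{m\|G'v\|^2}{2w_0^2\|v\|^2}\Big)\,d\mu(v).$$
Gaussian integration over $G'$ gives
$$\mathbb EZ=(1+w_0^{-2})^{-(m-1)/2},\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E(1-\lambda^2Q^2)^{-(m-1)/2}.$$
Since $\lambda<1$ is fixed, applying (4) on an arbitrarily fine finite grid shows that the ratio is $e^{o(m)}$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(m)}$.

On that event, the infimum of $\|G'v\|/\|v\|$ over the candidates is $O(w_0\sqrt L)$. This infimum is an $m^{-1/2}$-Lipschitz function of the standard Gaussian entries of $\sqrt m\,G'$. By Gaussian concentration, the same bound holds w.h.p. up to an additive $o(1)$. This gives (3). ∎

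## 4 Two Benchmark Methods

In this section, we analyze two of the methods used in [1].

### 4.1 Orthogonal Matching Pursuit

OMP starts from $r_0=b$. Given $r_j$, it selects an unused column that maximizes $|a_i^Tr_j|$ and lets $r_{j+1}$ be the residual of $b$ after projection onto all selected columns. It stops when $\|r_j\|\le\sigma$.

**Theorem 2.** *For every $t>0$, the number of columns selected by OMP has limiting ratio $1-e^{-t}$.*

The proof rests on an exact representation. If time is measured by $-\log\|r_j\|$, the correlations of the unused columns with the residual evolve as independent Ornstein–Uhlenbeck processes.

*Proof.* Put $\hat r_j=r_j/\|r_j\|$ and $\tau_j=-\log\|r_j\|$. Let $V_j$ be the span of $b$ and the first $j$ selected columns. Reveal the selected columns and the projections of all columns onto $V_j$. By induction, the projections of the unused columns onto $V_j^\perp$ remain independent centered Gaussians with variance $1/m$ in each direction.

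Since $r_j\in V_j$, the revealed information determines the next column $a$. Put $c_j=\sqrt m\,|a^T\hat r_j|$. The projection of $a$ onto $V_j^\perp$ equals $\sqrt{\chi_j/m}\,e_j$, where $e_j$ is a unit vector and $\chi_j\sim\chi^2_{m-j-1}$ is independent of the past. Planar geometry gives
$$h_j:=\tau_{j+1}-\tau_j=\tfrac12\log(1+c_j^2/\chi_j),\qquad\hat r_{j+1}=e^{-h_j}\hat r_j\pm\sqrt{1-e^{-2h_j}}\,e_j.$$
Thus each unused correlation $\sqrt m\,a_i^T\hat r_j$ is multiplied by $e^{-h_j}$ and receives independent Gaussian noise of variance $1-e^{-2h_j}$.

Let $X_1,\dots,X_n$ be independent stationary Gaussian processes with covariance $e^{-|\tau-\tau'|}$. By the strong Markov property, the sequence $(c_j,\tau_j)$ can be generated as follows. At time $\tau_j$, remove the remaining index with the largest $|X_i(\tau_j)|$, call this value $c_j$, and advance time by $h_j$.

Fix $\eta\in(0,1)$ and cover $[0,tL]$ by $O(L^2)$ intervals of length $1/L$. We use the representation $X(\tau)=e^{-\tau}W(e^{2\tau})$, where $W$ is a Brownian motion.

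A process that starts an interval above $\sqrt{2(1-\eta)L}+2$ stays above $\sqrt{2(1-\eta)L}$ throughout it with probability at least $1/2$. Hence it stays above this level with unconditional probability at least $e^{-(1-\eta/2)L}$. By the law of large numbers, w.h.p. more than $m$ processes do so on each interval. Therefore
$$c_j^2\ge2(1-\eta)L\quad\text{whenever }\tau_j\le tL.$$

Next let $M_i=\sup_{[0,tL]}|X_i|$. The Brownian maximal inequality gives $\mathbb P(M_i\ge u)\le O(L^2)\exp(-e^{-2/L}u^2/2)$. It follows that $\mathbb E(M_i^2-2(1+\eta)L)_+\le e^{-L}/2$ for large $L$. No index is removed twice, so w.h.p.
$$\sum_{j:\,\tau_j\le tL}\big(c_j^2-2(1+\eta)L\big)_+\le m.$$

Fix $\kappa<1$. W.h.p. $\chi_j=(1+o(1))(m-j)$ uniformly for $j\le\kappa m$. If OMP has not stopped after $\lfloor\kappa m\rfloor$ steps, summing the $h_j$ gives
$$tL\ge(1-\eta)L\log\tfrac1{1-\kappa}-o(1).$$
If it has stopped by then, we obtain
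$$tL\le(1+\eta)L\log\tfrac1{1-\kappa}+O(1).$$
For small $\eta$ and large $L$, the first inequality is impossible when $\kappa>1-e^{-t}$, and the second is impossible when $\kappa<1-e^{-t}$. ∎

**Remark 1.** The relative saving of the optimum over OMP is $1-t/[(1+t)(1-e^{-t})]$. It is largest at the positive root $t\approx1.793$ of $e^t=1+t+t^2$, where it equals $t/(1+t)^2\approx0.2298$.

### 4.2 Basis Pursuit Denoising

BPD minimizes $\|x\|_1$ subject to the constraint in (1). Let $\mathcal I^{\rm BPD}$ be the support of any minimizer.

**Theorem 3.** *For every $t>0$, the value $k^\star(\mathcal I^{\rm BPD})$ has limiting ratio $1$.*

In this limit, neither greedy rounding of BPD nor exact optimization over its support improves on an arbitrary basis. This does not conflict with the synthetic experiments of [1], in which $n/m\le8$.

*Proof.* The span of the backbone contains a point within $\sigma$ of $b$, so $k^\star(\mathcal I^{\rm BPD})\le m$. For the lower bound, fix $\kappa<1$ and $0<\eta<\min\{1,t(1-\kappa)\}$.

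Let $u$ be the direction of the BPD residual. By the optimality conditions, every $i\in\mathcal I^{\rm BPD}$ maximizes $|a_i^Tu|$. We first bound this maximum from below.

By [24], for a class of VC dimension $D$, a sample of size at least
$$\max\Big\{\frac{8D}{\alpha}\log_2\frac{13}{\alpha},\ \frac4\alpha\log_2\frac2\delta\Big\}$$
meets every member of measure greater than $\alpha$, with probability at least $1-\delta$. Apply this to halfspaces, with $D=m+1$ and $\alpha=e^{-(1-\eta/2)L}$. For large $L$, w.h.p. every unit vector $u$ satisfies $m\max_i(a_i^Tu)^2\ge2(1-\eta)L$.

Consequently, every $S\subseteq\mathcal I^{\rm BPD}$ of size $s\le\kappa m$ has $m\|A_S^Tu\|^2\ge2(1-\eta)Ls$.

Take a $1/L$-net, of size at most $(3L)^m$, of the unit vectors $u'$ with $\operatorname{dist}(b,\mathbb Ru')\ge1/L$. Every unit vector is within $3/L$ of this net. If $A$ is regular, some net point $u'$ therefore satisfies
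$$m\|A_S^Tu'\|^2\ge2(1-\eta)Ls-26m.$$

Fix $S$ and $u'$. The left side has law $\chi_s^2$, and $\mathbb P(\chi_s^2\ge y)\le L^{s/2}e^{-(1-1/L)y/2}$. The displayed event thus has probability at most $\exp(-(1-\eta)Ls+O(m\log L))$.

The projections of the columns onto the orthogonal complement of $u'$ are independent of this event. Lemma 1(c), applied in that subspace, bounds the conditional probability that $S$ supports a feasible vector by $2^{m/2}(L\sigma)^{m-1-s}$.

A union bound over $s$, $S$ and $u'$ gives $\exp(m[(\eta-t(1-\kappa))L+O(\log L)])$, which tends to zero. ∎

## 5 Backbone Optimization

In this section, we show that (2) is the exact threshold for stable screening rules. We state the lower bound first and prove it in Sections 5.1–5.3.

**Theorem 4.** *Fix $t>0$, $\beta\in[0,1]$ and $0<\kappa<\kappa_{\rm alg}(t,\beta)$. For large $L$ and every $\delta\in(0,1)$, there is $c>0$ such that the following holds for all sufficiently large $m$. Every screening rule with sensitivity at most $cm$ satisfies*
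$$\mathbb P\big(|\mathcal I|\le me^{\beta L}\ \text{ and }\ k^\star(\mathcal I)\le\kappa m\big)\le\delta.$$
*In particular, this probability tends to zero for every stable rule.*

In words, a rule that crosses the threshold must change order $m$ candidates, on average, when a single column is redrawn. The constant $c$ depends on $L$ and $\delta$ as well as on $t,\beta,\kappa$.

### 5.1 Chains of Approximate Solutions

Let $\tilde A$ have $m$ rows, any number of columns, and independent $N(0,1/m)$ entries. Let $0<\rho\le d\le B$ and $R\in\mathbb N$ be independent of $m$. A *$(\rho,d)$-chain* is a sequence of vectors $y^1,\dots,y^R$ with entries in $(\rho/\sqrt m)\mathbb Z$ such that, for every $r$,
$$\|y^r\|\le B,\qquad\|\tilde Ay^r-b\|\le L\rho,\qquad\operatorname{dist}\big(y^r,\operatorname{span}(y^1,\dots,y^{r-1})\big)\ge d.$$

**Lemma 2.** *Let $L$ exceed an absolute constant and let $m$ be sufficiently large. Fix sets $S_1,\dots,S_R$, each of size at most $s\le m-1$. The probability that there is a $(\rho,d)$-chain with $\operatorname{supp}y^r\subseteq S_r$ for all $r$ is at most*
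$$\big(L^{2m}(\rho/d)^{m-s}\big)^R.$$

*Proof.* Fix a sequence of lattice vectors, and let $D_r$ be the distance from $y^r$ to the span of its predecessors. Given $\tilde Ay^1,\dots,\tilde Ay^{r-1}$, the vector $\tilde Ay^r$ is Gaussian with covariance $D_r^2I/m$. By Lemma 1(b), all the residual constraints hold with probability at most $\prod_r(\sqrt eL\rho/D_r)^m$.

Fix $y^1,\dots,y^{r-1}$. We count the choices of $y^r$ with $2^jd\le D_r<2^{j+1}d$. The ball of radius $B$ in the span of the predecessors has a $d$-net of size at most $(3B/d)^R$, and $y^r$ lies within $2^{j+2}d$ of a net point. By comparison of volumes, a ball of that radius contains at most $C^m(2^jd/\rho)^s$ lattice vectors supported in $S_r$, where $C$ is absolute.

Summing over $j\ge0$ gives
$$\sum_{y^r}\Big(\frac{\sqrt eL\rho}{D_r}\Big)^m\le2\Big(\frac{3B}{d}\Big)^R(C\sqrt eL)^m\Big(\frac\rho d\Big)^{m-s}\le L^{2m}\Big(\frac\rho d\Big)^{m-s}.$$
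This bound does not depend on the predecessors. Applying it for $r=R,\dots,1$ proves the lemma. ∎

### 5.2 Magnitude Profiles

Fix $t,\beta,\kappa$ as in Theorem 4. For an integer $J$, put
$$\Delta=t/J,\qquad\xi=\Delta^2,\qquad\rho_j=e^{-j\Delta L},\qquad d_j=\rho_j/L.$$
Note that $\rho_J=\sigma$ and that $\rho_{j+1}\le d_j$ for large $L$.

For a $\kappa m$-sparse vector $x$, let $N_j$ be the number of entries with $|x_i|\ge\rho_j/\sqrt m$. The *profile* of $x$ is $(\nu_0,\dots,\nu_J)$, where $\nu_j$ is $N_j/m$ rounded down to a multiple of $\xi$. We set $\nu_{-1}=0$.

Let $[x]_j$ be the result of rounding each entry of $x$ toward zero to a multiple of $\rho_j/\sqrt m$. If $A$ is regular and $x$ is feasible, then for large $L$,
$$\|[x]_j\|_0=N_j,\qquad\|[x]_j\|\le B,\qquad\|x-[x]_j\|\le\rho_j,\qquad\|A[x]_j-b\|\le L\rho_j. \tag{5}$$

The next lemma shows that a solution below the threshold has too few entries in some range of magnitudes.

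**Lemma 3.** *If $J$ is large in terms of $t,\beta,\kappa$, then every sequence $0=\nu_{-1}\le\nu_0\le\dots\le\nu_J\le\kappa$ has an index $\ell\in[J]$ such that*
$$\nu_\ell-\nu_{\ell-1}+5\xi\le\Delta(1-\nu_\ell), \tag{6}$$
$$\beta(\kappa-\nu_{j-1})+3\xi\le(t-j\Delta)(1-\kappa)\qquad\text{for }0\le j\le\ell-1. \tag{7}$$

*Proof.* If (6) fails at index $i$, then $(1+\Delta)(1-\nu_i)<1-\nu_{i-1}+5\xi$. If it fails at $1,\dots,j$, iteration gives
$$1-\nu_j\le(1+\Delta)^{-j}+5\Delta\le e^{-j\Delta}+O(\Delta).$$
Since $\nu_J\le\kappa<1-e^{-t}$, condition (6) holds at some index when $\Delta$ is small. Let $\ell$ be the first such index.

For $0\le j\le\ell-1$, the same estimate gives $j\Delta\le-\log(1-\nu_{j-1})+O(\Delta)$. Hence the right side of (7) minus its left side is at least $\psi(\nu_{j-1})-O(\Delta)$, where
$$\psi(\nu)=(1-\kappa)\big(t+\log(1-\nu)\big)-\beta(\kappa-\nu).$$
We have $\psi(0)>0$ because $\kappa<t/(\beta+t)$, and $\psi(\kappa)>0$ because $\kappa<1-e^{-t}$. Since $\psi$ is concave, it is bounded away from zero on $[0,\kappa]$. This proves (7) for small $\Delta$. ∎

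### 5.3 Proof of the Lower Bound

*Proof of Theorem 4.* Choose $J$ as in Lemma 3, with $\Delta\le1$ and $\kappa+\xi<1$. Then choose $L$ large and take $B$ from Lemma 1(d). Define the following constants, none of which depends on $m$:
$$R=\lceil e^L\rceil,\qquad M=\big\lceil(3B/d_{J-1})^R\big\rceil,\qquad K=2M^J,\qquad p=\frac{\delta}{2(1+1/\xi)^{J+1}},$$
$$q=\frac{(p/2)^K}{K^2},\qquad w=\big\lceil20L^3e^L\log(1/q)\big\rceil,\qquad c=\frac{p\xi}{4w}.$$

Suppose that a rule with sensitivity at most $cm$ succeeds with probability greater than $\delta$. On success, let $x(A,\omega)$ be the least squares solution on the lexicographically first feasible support of size at most $\kappa m$ in $\mathcal I(A,\omega)$.

There are at most $(1+1/\xi)^{J+1}$ profiles. Hence for some profile $\nu$, with probability at least $p$ the rule succeeds, $A$ is regular, and $x(A,\omega)$ has profile $\nu$. Call such a pair $(A,\omega)$ *good*. Let $\ell$ be the index given by Lemma 3 for $\nu$, and put $d=d_{\ell-1}$.

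A *move* redraws one uniformly chosen column and leaves $\omega$ unchanged. Moves form a reversible Markov chain. When several matrices are generated by moves, we collect all columns ever drawn into one Gaussian matrix $\tilde A$ and call them *atoms*. We regard solutions as vectors indexed by atoms.

Two states are *linked* if both are good and their solutions are within distance $6d$. Atoms are almost surely distinct vectors, so this is a symmetric property of the two states alone.

*Step 1: Two states that are $2w$ moves apart are linked with probability at least $q$.*

Draw a parent state and generate $K$ conditionally independent children, each by $w$ moves. There are at most $2n$ atoms. Let $\mathcal I_0$ be the set of atoms in the parent's backbone.

By the triangle inequality, a child's backbone differs from the parent's in at most $wcm$ indices on average. By Markov's inequality, with probability at least $p-2wc/\xi=p/2$ the child is good and this difference is at most $\xi m/2$. By Jensen's inequality, all $K$ children have both properties with probability at least $(p/2)^K$. On that event $|\mathcal I_0|\le2me^{\beta L}$, and each child's solution uses at most $\xi m/2+w\le\xi m$ atoms outside $\mathcal I_0$.

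Fix $0\le j\le\ell-1$. Consider all tuples of supports $S_1,\dots,S_R$ of size at most $\kappa m$ with the following property. There are sets $\mathcal I_0$ and $U$, with $|\mathcal I_0|\le2me^{\beta L}$ and $|U|\le m$, such that each $S_r$ consists of

- a subset of $U$,
- at most $(\kappa-\nu_{j-1}+\xi)m$ atoms of $\mathcal I_0$, and
- at most $\xi m$ other atoms.

There are at most $4^{2n}\le e^{3Rm}$ choices of $(\mathcal I_0,U)$. By Lemma 1(a), the number of tuples is at most
$$\exp\big(Rm[(\beta(\kappa-\nu_{j-1})+2\xi)L+O(1)]\big).$$
By Lemma 2, each tuple carries a $(\rho_J,d_j)$-chain with probability at most
$$\exp\big(Rm[-(t-j\Delta)(1-\kappa)L+O(\log L)]\big).$$
By (7), w.h.p. none of these tuples carries such a chain, for any $j\le\ell-1$.

Assume that both events occur, and let $\mathcal X_{-1}$ be the family of the $K$ solutions, counted with multiplicity. For $j=0,\dots,\ell-1$, we construct a subfamily $\mathcal X_j\subseteq\mathcal X_{j-1}$ of diameter at most $6d_j$ with $|\mathcal X_j|\ge|\mathcal X_{j-1}|/M$.

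For $j=0$, take $U=\emptyset$. For $j\ge1$, let $U$ be the support of one member of $\mathcal X_{j-1}$. Every member has at least $\nu_{j-1}m$ entries of magnitude at least $\rho_{j-1}/\sqrt m$. By the diameter bound, at most $36m/L^2\le\xi m$ of those entries lie outside $U$. In both cases, the supports in $\mathcal X_{j-1}$ have the form counted above.

By (5), a maximal $(\rho_J,d_j)$-chain among the vectors $[x]_J$, $x\in\mathcal X_{j-1}$, has fewer than $R$ members. All these vectors lie within $d_j$ of its span. Take a $d_j$-net, of size at most $M$, of the ball of radius $B$ in that span. Each $x\in\mathcal X_{j-1}$ is within $3d_j$ of a net point, and the pigeonhole principle gives $\mathcal X_j$.

We end with $|\mathcal X_{\ell-1}|\ge2$. Thus some two children are linked with probability at least $(p/2)^K-o(1)$. By exchangeability, the first two children are linked with probability at least $q$. By reversibility, they have the law of two states that are $2w$ moves apart.

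*Step 2: Long linked paths are not too rare.*

Consider a stationary path of states at times $0,1,\dots,T$, with $2w$ moves between consecutive times. Let $P_T$ be the probability that all consecutive states are linked.

Given the midpoint of a path of length $2T$, its two halves, read outward, are independent and identically distributed. Jensen's inequality gives $P_{2T}\ge P_T^2$. By Step 1, $P_T\ge q^T$ whenever $T$ is a power of two.

Put $R'=\lceil L\rceil$ and $T_0=\lceil(L+3)n/(2w)\rceil$. Let $T$ be the least power of two that is at least $R'T_0$. The path involves $n+2wT\le L^3n$ atoms. In particular $T\le L^3n/w$, and the choice of $w$ yields
$$P_T\ge e^{-m/20}. \tag{8}$$

*Step 3: A linked path forces an exceptional event.*

Divide the first $R'T_0$ steps into $R'$ epochs of length $T_0$. The *survivors* of an epoch are the atoms present at both its start and its end. We define two exceptional events.

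The first is that, in some epoch, $b$ lies within $1/2$ of the span of the survivors. An epoch has at least $u=\lceil m/4\rceil$ survivors with probability at most $\binom nue^{-u(L+3)}\le(4e^{-2})^u$. The choice of survivors is independent of the values of the atoms. If there are at most $m/4$ of them, Lemma 1(c) bounds the probability that their span is within $1/2$ of $b$ by $2^{-m/4}$.

The second is that there is a $(\rho_\ell,d)$-chain of length $R'$ whose supports each have size at most $(\nu_\ell+\xi)m$ and have a union of size at most
$$R'(\nu_\ell-\nu_{\ell-1}+3\xi)m. \tag{9}$$
Choose the union among the $L^3n$ atoms. Then choose each support within the union, which has at most $R'm$ elements. Lemmas 1(a) and 2 bound the probability of this event by
$$\exp\Big(R'm\big[\big(\nu_\ell-\nu_{\ell-1}+3\xi-\Delta(1-\nu_\ell-\xi)\big)L+O(\log L)\big]\Big).$$
By (6), the coefficient of $L$ is at most $-\xi$, so this probability is at most $e^{-m}$. Together, the two exceptional events have probability at most $e^{-m/10}$ for large $m$.

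Suppose that all consecutive states are linked and that the first exceptional event does not occur. We show that the second one does.

Let $x_\tau$ be the solution at time $\tau$ and put $y_\tau=[x_\tau]_\ell$. By (5), $\|y_\tau-y_{\tau-1}\|\le8d$. Scan the times in order, and *mark* $\tau$ if $y_\tau$ has distance at least $d$ from the span of the previously marked vectors. Time $0$ is marked, since regularity gives $\|y_0\|\ge1/(6\sqrt L)\ge d$.

Every epoch contains a marked time after its start. Otherwise, the vector $y_\tau$ at its end is within $d$ of a vector supported on atoms drawn before the epoch. Its restriction to the atoms drawn during the epoch then has norm less than $d$. By (5) and regularity, $b$ is within $L\rho_\ell+3\sqrt L\,d<1/2$ of the span of the survivors, which we have excluded. The first $R'$ marked vectors therefore exist and form a $(\rho_\ell,d)$-chain.

Consider a marked time $\tau>0$. The vector $y_{\tau-1}$ is within $d$ of the span of the vectors marked before $\tau$. Hence $y_\tau$ is within $9d$ of that span, and its restriction to the atoms outside their supports has norm at most $9d$.

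An entry of $x_\tau$ of magnitude at least $\rho_{\ell-1}/\sqrt m$ keeps at least half that magnitude in $y_\tau$. At most $324m/L^2\le\xi m$ such entries can therefore use new atoms. The number of other nonzero entries of $y_\tau$ is
$$N_\ell-N_{\ell-1}\le(\nu_\ell-\nu_{\ell-1}+\xi)m.$$
So each marked vector after the first adds at most $(\nu_\ell-\nu_{\ell-1}+2\xi)m$ atoms to the union of the supports. The first adds at most $m\le R'\xi m$. The union obeys (9), and the second exceptional event occurs.

We conclude that $P_T\le e^{-m/10}$, which contradicts (8). ∎

### 5.4 Polynomial Screening Rules

Theorem 4 also covers rules that score each column by a polynomial in the data and keep the columns with large scores.

**Corollary 1.** *In the setting of Theorem 4, there is $c'>0$ such that the following holds for all sufficiently large $m$. Let $f_1,\dots,f_n$ be polynomials in the entries of $A$, of degree at most $c'n$, with $\mathbb E\|f(A)\|^2\le n$. Then*
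$$\mathbb P\Big(\big|\{i:|f_i|\ge\tfrac12\}\big|\le me^{\beta L}\ \text{ and }\ k^\star\big(\{i:|f_i|\ge1\}\big)\le\kappa m\Big)\le\delta.$$

*Proof.* Let $D$ be the degree and write $f'=f(A')$. Each term in the Efron–Stein decomposition of $f$ over the columns involves at most $D$ columns. Hence $\mathbb E\|f-f'\|^2\le(2D/n)\,\mathbb E\|f\|^2\le2D$.

Let $\omega$ be uniform on $[1/2,1]$ and put $\mathcal I=\{i:|f_i|\ge\omega\}$. The event in the corollary implies the event in Theorem 4 for this rule. Given $A$ and $A'$, index $i$ changes status with probability at most
$$2|f_i-f_i'|\,\mathbf 1\{|f_i|+|f_i'|\ge1/2\}\le4|f_i-f_i'|\,(|f_i|+|f_i'|).$$
By the Cauchy–Schwarz inequality, the sensitivity is at most $8\sqrt{2Dn}$. This is at most $cm$ when $c'$ is small. ∎

### 5.5 Rules that Attain the Threshold

We finish by showing that the threshold in Theorem 4 cannot be raised.

**Theorem 5.** *Fix $t>0$, $\beta\in[0,1]$ and $\kappa>\kappa_{\rm alg}(t,\beta)$. For large $L$ there is a stable screening rule, computable in polynomial time, such that w.h.p. $|\mathcal I|\le me^{\beta L}$ and $k^\star(\mathcal I)\le\kappa m$.*

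*Proof.* We may assume $\kappa<1$. If $\kappa>t/(\beta+t)$, then $\beta>0$, and we keep the first $\lfloor me^{\beta L}\rfloor$ columns. This rule has sensitivity zero. Theorem 1, with $(L,t)$ replaced by $(\beta L,t/\beta)$, gives the claim.

Otherwise, fix $\kappa'\in(1-e^{-t},\kappa)$. We use a version of stagewise OMP [10] with fresh columns at each stage. Define $\theta$ by $\mathbb P(N(0,1)\ge\theta)=\kappa'e^{-L}$, so that $\theta^2=2L-O(\log L)$. Form $H=\lceil L^2\rceil$ disjoint batches of $\lfloor n/H\rfloor$ columns.

At stage $s$, let $\hat r$ be the direction of the current residual. Select every column of batch $s$ with $\sqrt m\,a_i^T\hat r\ge\theta$, and recompute the residual by least squares on all selected columns. Let $\mathcal I$ be the final selection.

*Sparsity and feasibility.* Each batch is independent of the earlier stages. W.h.p. every stage therefore selects $h=(\kappa'/H+o(1))m$ columns, and $|\mathcal I|\le\kappa m$.

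Suppose that $j$ columns were selected before a given stage. Sum the new columns and project the sum orthogonally to the old ones. Its component along $\hat r$ is at least $h\theta/\sqrt m$. The remainder is Gaussian, with squared norm $(1+o(1))h(m-j)/m$ w.h.p. This one direction divides the squared residual by at least $1+h\theta^2/(m-j)-o(1)$.

The final residual $r$ therefore satisfies
$$-\log\|r\|^2\ge\sum_{s=0}^{H-1}\log\Big(1+\frac{\kappa'\theta^2}{H-\kappa's}\Big)-o(1)=2L\log\frac1{1-\kappa'}-O(\log L).$$
For large $L$ this exceeds $2tL$, so $\mathcal I$ supports a feasible vector.

*The coefficients are spread out.* We claim that at every stage, the largest norm carried by any $o(m)$ of the least squares coefficients tends to zero in probability.

The block of columns selected at stage $s$ can be written as
$$\hat r\,z_s^T/\sqrt m+(I-\hat r\hat r^T)G_s.$$
Here $z_s$ has independent $N(0,1)$ entries conditioned to exceed $\theta$. Given all the $z_s$, the $G_s$ are independent Gaussian matrices.

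Replace $G_s$ by $G_sO$, where $O$ is orthogonal and fixes $z_s$. This preserves the law and leaves every span and residual unchanged, while it multiplies the corresponding block of coefficients by $O^T$. That block is therefore a multiple of $z_s/\|z_s\|$ plus a multiple of a uniform unit vector orthogonal to $z_s$. By regularity, both multipliers are at most $B$ in absolute value. By the law of large numbers, each of the two unit vectors has vanishing norm on its $o(m)$ largest entries. There are $H$ blocks, so the claim follows.

*Stability.* Run the rule on $A$ and on $A'$. Suppose inductively that the selections before some stage differ in $o(m)$ columns, in probability.

By the claim and regularity, each of the two fitted vectors is within $o(1)$ of the span of the common selected columns. Both residuals are therefore within $o(1)$ of the residual for those common columns. By Lemma 1(a) and (c), their norms are w.h.p. bounded below by a constant independent of $m$. Hence their directions differ by $o(1)$.

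The next batch is independent of both directions and is shared by the two runs, except for at most one column. The runs thus make different decisions on $o(m)$ of its columns. After $H$ stages, the backbones differ by $o(m)$ in probability. Their difference is at most $n\le e^Lm$, so the sensitivity is $o(m)$. ∎

## 6 Conclusion

We determined the sparsity achieved by exact optimization, OMP, the BPD backbone and the best stable backbone, for wide Gaussian matrices with an independent right hand side. The following table evaluates the limiting formulas.

| $t$ | Optimum | OMP | Saving over OMP | Backbone exponent $\beta$ to exceed for any saving |
|---|---|---|---|---|
| 0.5 | 0.333 | 0.393 | 15.3% | 0.771 |
| 1 | 0.500 | 0.632 | 20.9% | 0.582 |
| 1.793 | 0.642 | 0.834 | 23.0% | 0.358 |
| 3 | 0.750 | 0.950 | 21.1% | 0.157 |

The optimum is substantially sparser than the greedy solution. A stable backbone captures part of this saving only when it is so large that a fixed set of columns does equally well.

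Our proofs require $n/m$ to be large and do not give the thresholds at a fixed aspect ratio. Two other questions remain open: whether a similar threshold holds with a planted signal, and whether an unstable polynomial time algorithm can improve on $1-e^{-t}$.
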